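\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The minimal cost of solvency]{The minimal cost of high solvency for an insurance company with non-cheap reinsurance and feedback barrier policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurance company with a diffusion reserve buys proportional reinsurance at a transaction cost $\delta>0$ and pays dividends at a constant barrier. Its probability of bankruptcy within time $T$, starting from the barrier, may not exceed $\eps$. Liang and Yao meet this requirement by raising the barrier. We optimize over the barrier and over all Borel retention functions of the reserve that are bounded away from zero, and we find the exact asymptotics of the value as $\eps\to0$, for fixed $T$ and initial capital $x$. Let $L=\ln(1/\eps)$. The Liang--Yao value has order $e^{-\kappa\sqrt{2TL}}$ for every $x$, with an explicit $\kappa>0$. The best value has a transition at $x=\delta T$. Below this capital it has order $L^{-1/2}e^{-\kappa\sqrt{2(T-x/\delta)L}}$, and at this capital it has order $1/L$. Above it, the best value converges at rate $1/L$ to the unconstrained value of the capital $x-\delta T$. We determine the constants in all three cases.
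\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much of its dividend value an insurance company has to give up to be very safe. The company controls its dividends and its proportional reinsurance, and the reinsurer's safety loading exceeds its own by $\delta>0$. Without a safety requirement the problem was solved by Taksar and Zhou \cite{TZ} (1998); see H{\o}jgaard and Taksar \cite{HT} (1999) for $\delta=0$. The optimal policy consists of a retention function of the reserve and a dividend barrier.

Paulsen \cite{P} (2003) proposed to allow a dividend only when the probability of bankruptcy in the following $T$ units of time is at most $\eps$. Bai, Hunting and Paulsen \cite{BHP} (2012) adapted this rule to dividends with fixed costs. Reinsurance was added by He, Hou and Liang \cite{HHL} (2008) for $\delta=0$, and by Liang and Yao \cite{LY} (2010) for $\delta>0$; see also \cite{LY2}. For each level $b$, Liang and Yao find the most profitable policy that pays nothing below $b$. They then take the smallest $b$ for which this policy is safe enough, and describe the resulting cost of solvency as minimal. It is minimal within their one-parameter family. The retention in that family, however, is chosen for profit alone.

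Other work uses different constraints. Grandits \cite{G} (2015) and Hipp \cite{H} (2018) bound the probability of ruin as seen from the initial state. Avanzi, Lau and Steffensen \cite{ALS} (2024) design reinsurance under constraints on terminal wealth, and Avanzi, Wong and Zhu \cite{AWZ} (2026) forbid dividends below a given level. We know of no earlier result that determines the cost of Paulsen's constraint when the retention function may also be chosen for safety.

We determine this cost as $\eps\to0$. We keep the model and the constraint of \cite{LY}, and also the form of the policy: a time-independent retention function and a constant barrier. The value of \cite{LY} can then be improved by a factor that tends to infinity, for every initial capital. We construct policies that do this and prove that no policy of this form does asymptotically better.

The construction is simple. On a bottom layer of the reserve the company cedes almost all its risk, so that the layer is used up at the nearly deterministic rate $\delta$. The matching lower bound on the cost is harder, because a general retention function may nearly vanish or oscillate on scales that depend on $\eps$. We compare two Riccati equations, one for the dividends and one for the time of bankruptcy, with constants that do not depend on the policy. The integration by parts in Lemma \ref{bulk} is in the spirit of the perturbed test functions of Evans \cite{E} (1989). To pass from Laplace transforms to probabilities we use exponential tilting, as Jain and Pruitt \cite{JP} (1987) do for subordinators.

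Section 2 sets up the model, and Section 3 states and interprets the main theorem. Section 4 constructs the policies and estimates their solvency. Section 5 evaluates the constants in an example. Section 6 lists the estimates that hold for all policies. The main theorem is proved in Section 7 and the estimates in Section 8. The appendix treats an auxiliary pointwise optimization.

\section{Mathematical model of the insurance company}

With retention $a\in[0,1]$, the reserve in \cite{LY} has drift $\mu-(1-a)\lambda$ and volatility $\sigma a$. Here $\lambda>\mu>0$, and $\delta=\lambda-\mu$ is the transaction cost. Dividends are discounted at rate $c>0$. We measure money in units of $\sigma$, so that $\sigma=1$.

A \emph{policy} is a pair $\pi=(a,b)$, where $b>0$ and $a:[0,b]\to(0,1]$ is a Borel function with $\inf a>0$. The infimum may depend on the policy. The reserve is the diffusion
\[
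dR_t=(\lambda a(R_t)-\delta)\,dt+a(R_t)\,dW_t-dD_t,
\]
reflected at $b$ by the cumulative dividends $D$ and stopped at $0$. Initial capital above $b$ is paid out at once. This process exists, is unique in law and is strong Markov. Let $J(x,\pi)$ be the expected discounted dividends from the initial capital $x$, and let $\tau^\pi$ be the time of bankruptcy when $R_0=b$. We study
\begin{equation}\label{S}
S_\eps(x)=\sup\{J(x,\pi):\ \PP[\tau^\pi\le T]\le\eps\}.
\end{equation}
By the Markov property, the constraint holds again whenever a dividend is paid. Let $f(x)$ be the unconstrained optimal value, and let $V_\eps(x)$ be the value obtained in \cite[Theorem 3.1]{LY}. Both are described in Section 4. The minimal cost of solvency is $f(x)-S_\eps(x)$.

We use the notation
\begin{gather*}
\kappa=\sqrt{\mu^2+2c}-\mu,\qquad \bar\kappa=\kappa+2\mu,\\
H(u)=\delta+cu,\qquad n(u,v)=2H(u)v^2-2\lambda v.
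\end{gather*}
Note that $\kappa\bar\kappa=2c$ and $1-u\,n(u,1)=(1-\kappa u)(1+\bar\kappa u)$. For a policy $\pi$ we put
\[
v(y)=1/a(y),\qquad \ell(\pi)=\int_0^bv(y)\,dy.
\]
The boundary value problems below are standard (see \cite{BS,SLG}). Differential equations are understood almost everywhere.

\subsection*{The dividends}
Let $h$ solve $\frac12a^2h''+(\lambda a-\delta)h'=ch$ with $h(0)=0$ and $h'(0)=1$. Then $h'>0$, and $u=h/h'$ satisfies
\begin{equation}\label{u}
h''/h'=n(u,v),\qquad u'=1-u\,n(u,v),\qquad u(0)=0.
\end{equation}
The value of the policy is
\begin{equation}\label{J}
J(x,\pi)=\frac{h(x)}{h'(b)}\quad(x\le b),\qquad J(x,\pi)=x-b+u(b)\quad(x\ge b).
\end{equation}
Where $u\ge\mu/c$ we have $n(u,v)\ge n(u,1)$, and hence $u'\le(1-\kappa u)(1+\bar\kappa u)$. Therefore $0\le u<1/\kappa$ for every policy.

\subsection*{The time of bankruptcy}
For $q>0$ let $\psi(y)$ be the Laplace transform at $q$ of the time of bankruptcy from $y$. It is decreasing and solves $\frac12a^2\psi''+(\lambda a-\delta)\psi'=q\psi$ with $\psi(0)=1$ and $\psi'(b)=0$. Put $r=-\psi'/\psi\ge0$. Then $r(b)=0$ and
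\[
\Lambda(q):=-\ln\EE e^{-q\tau^\pi}=\int_0^br(y)\,dy.
\]
Let $\bar r=(q+\lambda^2/2)/\delta$ and $\rho=\mu+\sqrt{\mu^2+2q}$, so that $q=\rho^2/2-\mu\rho$. The equation $r'=r^2-2v(\lambda-\delta v)r-2qv^2$ can be written in two ways:
\begin{align}
r'&=(r-\lambda v)^2+2\delta v^2(r-\bar r),\label{r1}\\
r'&=(r-\rho v)\big(r+(\rho-2\mu)v\big)+2\delta v(v-1)r.\label{r2}
\end{align}
By \eqref{r1}, once $r$ exceeds $\bar r$ it keeps increasing, which is incompatible with $r(b)=0$. In \eqref{r2} the last term is nonnegative, and the first equals $(1-\mu/\rho)(r^2-\rho^2v^2)+(\mu/\rho)(r-\rho v)^2$. Thus
\begin{equation}\label{r3}
r\le\bar r,\qquad r^2\le\rho^2v^2+\beta r',\qquad\text{where }\beta=\frac{\rho}{\rho-\mu}\in(1,2).
\end{equation}

\section{Main results}

For $0\le m\le\kappa$ and $0\le u<1/\kappa$ define, with $H=H(u)$,
\begin{gather}
\alpha_m(u)=\min\Big\{1,\ \frac{2H+2\sqrt{H^2-muH(\lambda+m/2)}}{2\lambda+m}\Big\},\qquad v_m=\frac1{\alpha_m},\label{alpha}\\
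U_m(u)=1-u\,n(u,v_m(u)),\qquad \varphi_m(u)=\frac{m\,v_m(u)-n(u,v_m(u))}{U_m(u)}.\nonumber
\end{gather}
With $\hat u_m=(\mu+m/2)/c$, so that $\hat u_\kappa=1/\kappa$, put
\[
K(m)=\exp\int_0^{\hat u_m}\varphi_m(u)\,du,\qquad \ell_m=\int_0^{\hat u_m}\frac{v_m(u)}{U_m(u)}\,du.
\]
Lemma A in the appendix shows that these quantities are well defined, that $1\le K(m)<\infty$, and that $\ell_m<\infty$ for $m<\kappa$.

\begin{theorem}\label{main}
Assume $\lambda>\mu>0$ and $\sigma=1$. Fix $T>0$ and $x>0$, and put $L=\ln(1/\eps)$. As $\eps\to0$, the value \eqref{S} behaves as follows.

(i) If $x<\delta T$ and $t=T-x/\delta$, then
\[
S_\eps(x)\sim\frac{\delta K(\kappa)}{e\kappa}\sqrt{\frac{2t}{L}}\ \exp\big\{\kappa\mu t-\kappa\sqrt{2tL}\big\}.
\]

(ii) If $x=\delta T$, then
\[
S_\eps(x)\sim\frac{2\delta}{e^2L}\ \min_{0<m\le\kappa}\frac{K(m)}{m^2}.
\]

(iii) If $x>\delta T$, then
\[
S_\eps(x)=f(x-\delta T)+\frac{\delta\,\ell_0^2\,f'(x-\delta T)+o(1)}{2L}.
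\]

(iv) In all three cases, $V_\eps(x)\sim C(x)\exp\{\kappa\mu T-\kappa\sqrt{2TL}\}$ with $0<C(x)<\infty$. Consequently
\[
\ln\frac{S_\eps(x)}{V_\eps(x)}\sim\kappa\sqrt{2L}\,\Big(\sqrt T-\sqrt{(T-x/\delta)^+}\Big)\to\infty.
\]
\end{theorem}

The theorem has the following economic meaning.

(1) The critical capital $\delta T$ is the net cost of full reinsurance over the horizon. Above it, an arbitrarily strict standard costs no more than losing $\delta T$ of capital, and in the limit it costs exactly that. Raising the barrier alone destroys the whole value in the limit.

(2) At or below the critical capital, no retention function and barrier keep the value away from zero. Reinsurance still helps. In the exponent of (i), the capital $x$ shortens the horizon by $x/\delta$.

(3) In (ii) and (iii) the asymptotically optimal policies constructed below have bounded barriers. The barrier of \cite{LY} grows like $\sqrt{2TL}$.

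\begin{remark}
The upper bounds on the value concern policies of the form defined in Section 2. A company that remembers its past can keep all its risk until the reserve is at least $\delta T+2$, pay one unit, and then cede everything. It survives for more than $T$ after its only dividend, and its value does not depend on $\eps$. So (i) and (ii) do not extend to policies with memory. Also, the theorem is asymptotic in $\ln(1/\eps)$ and does not measure the gain at a given moderate $\eps$.
\end{remark}

\section{Analysis of the solvency of layered policies}

From now on $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on $\mu,\lambda,c,m$, and in Section 7 also on $x,T$. They never depend on the policy, on $q$ or on $\eps$.

For $0\le m\le\kappa$ let $w_m$ solve $w_m'=U_m(w_m)$ with $w_m(0)=0$, and put
\[
A_m(y)=\alpha_m(w_m(y)),\qquad y\ge0.
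\]
By Lemma A(a), $w_m$ increases to $1/\kappa$ without reaching it. The function $A_m$ is Lipschitz, is bounded away from zero, and equals $1$ outside a bounded interval. For $\pi=(A_m,b)$ the solution of \eqref{u} is $u=w_m$, and $h=h_m$ does not depend on $b$. Along this solution $n=mv-\varphi_m(u)u'$, so \eqref{u} and \eqref{J} give
\begin{equation}\label{Jm}
J(x,\pi)=h_m(x)\exp\Big\{-m\,\ell(\pi)+\int_0^{w_m(b)}\varphi_m\Big\},\qquad x\le b.
\end{equation}
For $m<\kappa$ define $b_m$ by $w_m(b_m)=\hat u_m$. Then $\ell(A_m,b_m)=\ell_m$.

The case $m=0$ gives the known policies. Indeed $v_0(u)=\max\{1,\lambda/(2H(u))\}$ minimizes $n(u,\cdot)$ on $[1,\infty)$, and therefore
\[
\max_{0\le a\le1}\big[\tfrac12a^2h_0''+(\lambda a-\delta)h_0'-ch_0\big]=0,\qquad h_0''(b_0)=0.
\]
This is the HJB equation of \cite{TZ,LY}. Hence $f=J(\cdot,(A_0,b_0))$, the policy that \cite{LY} attaches to a level $b\ge b_0$ is $(A_0,b)$, and
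\begin{equation}\label{V}
V_\eps(x)=\sup\big\{J(x,(A_0,b)):\ b\ge b_0,\ \PP[\tau^{(A_0,b)}\le T]\le\eps\big\}.
\end{equation}

\begin{theorem}\label{smooth}
Let $\pi=(A_m,b)$ and $\ell=\ell(\pi)$. Then $|\Lambda(q)-\rho\ell|\le C$ for all $q\ge1$. If $t>0$ and $\ell/t\ge\sqrt{\mu^2+2}$, then
\begin{equation}\label{chernoff}
\PP[\tau^\pi\le t]\le C\exp\Big\{-\frac{(\ell+\mu t)^2}{2t}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{r2}, once $r$ exceeds $\rho\sup v$ it keeps increasing. Since $r(b)=0$, we have $r\le C\rho$. Put $G=r+(\rho-2\mu)v$. Then $\gamma\rho\le G\le C\rho$ for $q\ge1$, and \eqref{r2} gives
\[
(\ln G)'=r-\rho v+\frac{2\delta v(v-1)r+(\rho-2\mu)v'}{G}.
\]
The fraction is at most $2\delta v(v-1)+|v'|$ in absolute value, and this function is integrable on $[0,\infty)$. Integration over $[0,b]$ proves the first claim. For the second, use $\PP[\tau^\pi\le t]\le e^{qt-\Lambda(q)}$ with $\rho=\mu+\ell/t$.
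\end{proof}

The next theorem shows that a layer of thickness $d$ buys the time $d/\delta$.

\begin{theorem}\label{layer}
Let $0<t\le T$ and $x>\delta(T-t)$. If a policy $\pi$ satisfies $\PP[\tau^\pi\le t]<\eps$, then
\[
S_\eps(x)\ge J\big(x-\delta(T-t),\pi\big).
\]
\end{theorem}

\begin{proof}
Write $\pi=(a,b)$. Take $d$ with $\delta(T-t)<d<x$, and take $\iota\in(0,1)$. Let $\pi'$ have barrier $b+d$, retention $\iota$ on $[0,d)$ and retention $a(y-d)$ on $[d,b+d]$. Until the reserve hits $d$, its excess over $d$ evolves as under $\pi$. So $J(x,\pi')\ge J(x-d,\pi)$, and
\[
\PP[\tau^{\pi'}\le T]\le\PP[\tau^\pi\le t]+\PP[\theta\le T-t],
\]
where $\theta$ is the time of bankruptcy under $\pi'$ from $d$. After the last visit to $d$ before $\theta$, the volatility is $\iota$ and the drift is at least $-\delta$. Hence $\theta\le T-t$ implies
\[
2\iota\sup_{s\le T-t}|W_s|\ge d-\delta(T-t).
\]
The probability of this event tends to zero with $\iota$. So $\pi'$ satisfies the constraint for small $\iota$, and $S_\eps(x)\ge J(x-d,\pi)$. Now let $d\downarrow\delta(T-t)$.
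\end{proof}

\section{A numerical example}

Suppose that $\lambda\ge2\mu+\kappa/2$. For $m=\kappa$ the fraction in \eqref{alpha} is concave in $u$ and is at least $1$ at $u=0$ and at $u=1/\kappa$. It also decreases in $m$. Hence $A_m\equiv1$ for all $m$, and
\[
\varphi_\kappa(u)=\frac{\bar\kappa}{1+\bar\kappa u},\qquad K(\kappa)=1+\frac{\bar\kappa}{\kappa},\qquad \ell_0=b_0=\frac{2\ln(\bar\kappa/\kappa)}{\kappa+\bar\kappa}.
\]
In this range the policy of \cite{LY} buys no reinsurance at all.

\begin{example}
Take $\mu=2$, $\lambda=6$, $\sigma^2=50$ and $c=0.05$, as in the first figure of \cite{LY}. After normalization the condition above holds, $\kappa=\sqrt2/10$ and $K(\kappa)=6$. In the original unit of money the critical capital is $4T$. For $x<4T$ and $t=T-x/4$,
\[
S_\eps(x)\sim\frac{240}{e}\sqrt{\frac tL}\ \exp\Big\{\frac t{25}-\frac{\sqrt{tL}}5\Big\}.
\]
For $x>4T$,
\[
S_\eps(x)-f(x-4T)\sim\frac{100(\ln5)^2}{9L}\,f'(x-4T).
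\]
By comparison, $V_\eps(x)$ has order $\exp\{-\sqrt{TL}/5\}$ for every $x$.
\end{example}

\section{Properties of the value and of the time of bankruptcy}

In this section $\pi=(a,b)$ is an arbitrary policy. The proofs are given in Section 8.

Let $F=f/f'$, and let $\nu(u)=n(u,v_0(u))$ for $u\le\hat u_0$ and $\nu(u)=0$ for $u\ge\hat u_0$. By Lemma A(b), $\nu\le0$. From \eqref{u} and \eqref{J} we get $f''/f'=\nu(F)$. Hence
\begin{equation}\label{F}
f'\ge1,\qquad F(0)=0,\qquad F'=1-F\nu(F)\in[1,C].
\end{equation}
In particular $F(\eta)\sim\eta$ as $\eta\to0$. Define
\[
z(y)=F^{-1}(u(y)),\qquad \Delta(y)=y-z(y),\qquad 0\le y\le b.
\]
Then $0\le z\le u<1/\kappa$. One may read $z(y)$ as the part of the reserve $y$ that earns dividends, and $\Delta(y)$ as the part given up. For an initial capital $x>0$ put
\begin{equation}\label{d}
d=\Delta(x\wedge b),\qquad \eta=x-d.
\end{equation}
The number $d$ plays the role of the thickness of the layer in Theorem \ref{layer}.

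\begin{lemma}\label{capital}
We have $\Delta'\ge\gamma u\,[(v-v_0(u))^2+(z-b_0)^+]$. In particular $\Delta$ is nondecreasing and $0<\eta\le x$. Moreover,
\[
J(x,\pi)\le f(\eta)\,e^{-\kappa(\Delta(b)-d)}.
\]
\end{lemma}

\begin{lemma}\label{foot}
For $q\ge1$, $0\le y\le b$ and $0\le p\le z(y)$,
\[
\int_{\Delta(y)}^{\Delta(y)+p}r\le C\rho\,p^{1/3}.
\]
\end{lemma}

For a rapidly oscillating retention, $r$ need not be close to $\rho v$. We therefore use the larger function
\begin{equation}\label{tilde}
\tilde v_m=\frac12\Big(v_m(u)+\frac{v^2}{v_m(u)}\Big)=v+\frac{(v-v_m(u))^2}{2v_m(u)}.
\end{equation}

\begin{lemma}\label{bulk}
For $0\le m\le\kappa$, $q\ge1$ and $0\le y\le b$,
\[
\int_y^br\le\rho\int_y^b\tilde v_m+C\int_y^b(v-v_m(u))^2+C.
\]
\end{lemma}

These lemmas give the inequality that links safety to dividends.

\begin{proposition}\label{master}
Let $0<m\le\kappa$. There is $q_m\ge1$, independent of $\pi$ and $x$, with the following property. If $m=\kappa$ or $F(\eta)\le\hat u_m$, then for all $q\ge q_m$,
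\[
\int_d^br\le\rho\Big(\frac1m\ln\frac{K(m)F(\eta)}{J(x,\pi)}+C\eta^{1/3}\Big)+C.
\]
\end{proposition}

The last lemma is a converse of Chernoff's bound. An error of order $\sqrt L$ in it would change the constant in Theorem \ref{main}(i), so $\omega$ has to be arbitrary.

\begin{lemma}\label{tilt}
For each $\omega\in(0,1)$ there is $L_\omega$, depending only on $\omega$, with the following property. If $L\ge L_\omega$ and $\PP[\tau^\pi\le T]\le e^{-L}$, then for some $q>0$,
\[
\Lambda(q)\ge qT+L-3\omega\sqrt L.
\]
\end{lemma}

\section{Proof of the main results}

We write $L'$ for any quantity of the form $L+o(\sqrt L)$. Since $q=\rho^2/2-\mu\rho$, for $s\ge0$ we have the implication
\begin{equation}\label{amgm}
qs+L'\le\rho B\quad\Longrightarrow\quad B+\mu s\ge\frac{\rho s}2+\frac{L'}\rho\ge\sqrt{2sL'}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the stated values are achieved.}
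In case (i) put
\[
\eta_\eps=\frac\delta\kappa\sqrt{\frac{2t}L},\qquad t_\eps=t+\frac{\eta_\eps}\delta.
\]
Take $\pi=(A_\kappa,b)$, with $b$ chosen so that $\ell(\pi)=\sqrt{2t_\eps L}-\mu t_\eps+L^{-1/4}$. For small $\eps$ we have $t_\eps\le T$, and \eqref{chernoff} gives $\PP[\tau^\pi\le t_\eps]<\eps$. Since $b\to\infty$, Theorem \ref{layer} and \eqref{Jm} give
\[
S_\eps(x)\ge J(\eta_\eps,\pi)\sim\eta_\eps K(\kappa)e^{-\kappa\ell(\pi)}.
\]
As $\ell(\pi)=\sqrt{2tL}-\mu t+1/\kappa+o(1)$, this is the expression in (i).

For $x\ge\delta T$ fix $m<\kappa$, and take $\pi=(A_m,b_m)$ and $t_\eps=\ell_m^2/(2L+2\sqrt L)$. Again $\PP[\tau^\pi\le t_\eps]<\eps$ for small $\eps$, so
\[
S_\eps(x)\ge J(x-\delta T+\delta t_\eps,\pi).
\]
With $m=0$ this gives the lower bound in (iii). In case (ii), Lemma A(d) provides $m_*\in(0,\kappa)$ with $m_*\ell_{m_*}=2$. With $m=m_*$, \eqref{Jm} gives
\begin{equation}\label{crit}
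S_\eps(\delta T)\ge(1+o(1))\frac{2\delta K(m_*)}{e^2m_*^2L}.
\end{equation}

\emph{Step 2: nearly optimal policies.}
For each small $\eps$ choose a policy $\pi$ that satisfies the constraint and has $J:=J(x,\pi)\ge(1-L^{-2})S_\eps(x)$. By Step 1, $J\ge e^{-C\sqrt L}$. Apply Lemma \ref{tilt} with $\omega$ tending to zero slowly. It gives $q=q_\eps$ with
\begin{equation}\label{q}
qT+L'\le\Lambda(q).
\end{equation}
For any fixed $Q\ge q_\kappa$, the bound $r\le\bar r$ on $[0,d]$ and Proposition \ref{master} with $m=\kappa$ give $\Lambda(Q)=O(\sqrt L)$. Since $\Lambda$ is increasing, it follows that $q\to\infty$. Put
\[
s=T-d/\delta=T-x/\delta+\eta/\delta.
\]
From \eqref{q} and $\int_0^dr\le qd/\delta+C$ we obtain
\begin{equation}\label{qs}
qs+L'\le\int_d^br.
\end{equation}

\emph{Step 3: the upper bounds in (i) and (ii).}
Here $0<s\le T$. Combining \eqref{qs}, Proposition \ref{master} and \eqref{amgm}, we get
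\begin{equation}\label{up}
J\le K(m)F(\eta)\exp\big\{-m\sqrt{2sL'}+m\mu s+C\eta^{1/3}\big\}
\end{equation}
for $m=\kappa$. If $\eta$ stayed away from zero along a sequence $\eps\to0$, this would contradict Step 1. Hence $\eta\to0$ and $F(\eta)\sim\eta$. It follows that, for every fixed $m\in(0,\kappa]$, \eqref{up} holds for all small $\eps$.

In case (i),
\[
\sqrt{2sL'}=\sqrt{2tL}+(1+o(1))\frac{\eta\sqrt L}{\delta\sqrt{2t}}+o(1).
\]
Insert this in \eqref{up} with $m=\kappa$ and use $\eta e^{-A\eta}\le1/(eA)$ for $A>0$. This proves (i).

In case (ii), $s=\eta/\delta$. With $l=\sqrt{2\eta L'/\delta}$, \eqref{up} becomes
\[
J\le(1+o(1))\frac{\delta K(m)}{2L}\,l^2e^{-ml}\le(1+o(1))\frac{2\delta K(m)}{e^2m^2L}.
\]
This holds for every $m\in(0,\kappa]$. Together with \eqref{crit}, it shows that $m_*$ minimizes $K(m)/m^2$ and proves (ii).

\emph{Step 4: the upper bound in (iii).}
Put $\xi=x-\delta T>0$, so that $\eta=\xi+\delta s$. For small $\eps$, Step 1 and Lemma \ref{capital} give
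\begin{equation}\label{sand}
f(\xi)<J\le f(\xi+\delta s)\,e^{-\kappa(\Delta(b)-d)}.
\end{equation}
Hence $s>0$ and $\Delta(b)-d\le Cs$. It remains to prove that $s\le(\ell_0^2+o(1))/(2L)$.

We first find the order of $s$. Proposition \ref{master} with $m=\kappa$ gives $\int_d^br\le C\rho$. Lemma \ref{foot} with $y=d$ and $p=z(d)$ gives $\int_{\Delta(d)}^dr\le C\rho$. Using $r\le\bar r$ on $[0,\Delta(d)]$, we deduce from \eqref{q} that
\[
q\big(T-\Delta(d)/\delta\big)+L'\le C\rho.
\]
Here $T-\Delta(d)/\delta=s+z(d)/\delta\in(0,T]$. By \eqref{amgm} this number is at most $C/L$. Therefore
\begin{equation}\label{small}
s\le C/L,\qquad z(d)\le C/L,\qquad \Delta(b)-\Delta(d)\le C/L.
\end{equation}

We now show that
\begin{equation}\label{sharp}
\int_d^br\le\rho\,(\ell_0+o(1)).
\end{equation}
Let $y_1=\min\{d+L^{-1/2},b\}$. Since $x-d>\xi$, we have $y_1\le x\wedge b$ for small $\eps$. Lemma \ref{foot} with $y=x\wedge b$ gives $\int_d^{y_1}r\le C\rho L^{-1/6}$. If $y_1=b$, this proves \eqref{sharp}. Otherwise, on $[y_1,b]$ we have
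\[
u\ge z\ge y_1-\Delta(b)\ge\tfrac12L^{-1/2}.
\]
In particular $b-y_1\le z(b)<1/\kappa$. By Lemma \ref{capital} and \eqref{small},
\begin{equation}\label{dev}
\int_{y_1}^b\big[(v-v_0(u))^2+(z-b_0)^+\big]\le CL^{-1/2}.
\end{equation}
Since $z'\le1$, we have $z(y_1)\le z(d)+L^{-1/2}<b_0$ and
\[
\int_{y_1}^b(z-b_0)^+\ge\int_{y_1}^b(z-b_0)^+z'=\tfrac12\big((z(b)-b_0)^+\big)^2.
\]
So $z(b)\le b_0+o(1)$. By \eqref{tilde}, \eqref{dev} and the Cauchy--Schwarz inequality, $\int_{y_1}^b\tilde v_0=\int_{y_1}^bv_0(u)+o(1)$. Using $z'+\Delta'=1$ and \eqref{small}, we get
\begin{align*}
\int_{y_1}^bv_0(u)&=\int_{y_1}^bv_0(F(z))\,(z'+\Delta')\\
&\le\int_0^{b_0}v_0(F(z))\,dz+o(1)=\ell_0+o(1).
\end{align*}
Lemma \ref{bulk} with $m=0$ now gives \eqref{sharp}, because $\rho\to\infty$.

By \eqref{qs}, \eqref{sharp} and \eqref{amgm}, $\sqrt{2sL'}\le\ell_0+\mu s+o(1)=\ell_0+o(1)$. This is the required bound on $s$, and (iii) follows from \eqref{sand}.

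\emph{Step 5: proof of (iv).}
Let $\pi=(A_0,b)$ and $\ell=\ell(\pi)$. By \eqref{chernoff}, the constraint holds for small $\eps$ if $\ell=\sqrt{2TL}-\mu T+L^{-1/4}$. Conversely, suppose that the constraint holds and $\ell\le\sqrt{2TL}$. Theorem \ref{smooth} gives $\Lambda(1)=O(\sqrt L)$, so the $q$ of Lemma \ref{tilt} exceeds $1$. Theorem \ref{smooth} and \eqref{amgm} then give $\ell\ge\sqrt{2TL}-\mu T-o(1)$.

Beyond a fixed level $A_0=1$. There $\ell-b$ is constant, and $h_0$ is a linear combination of $e^{\kappa y}$ and $e^{-\bar\kappa y}$. The coefficient of $e^{\kappa y}$ is positive, because $h_0$ is positive and increasing. Hence $J(x,\pi)\sim C(x)e^{-\kappa\ell}$ as $b\to\infty$. Now (iv) follows from \eqref{V} and (i)--(iii).
\end{proof}

\section{Proofs of the lemmas and the proposition}

\begin{proof}[Proof of Lemma \ref{capital}]
By \eqref{u} and \eqref{F},
\[
\Delta'=1-\frac{1-u\,n(u,v)}{1-u\,\nu(u)}=\frac{u\,\big(n(u,v)-\nu(u)\big)}{F'(z)}.
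\]
Since $v_0(u)$ minimizes the quadratic $n(u,\cdot)$ on $[1,\infty)$,
\[
n(u,v)-n(u,v_0(u))\ge2\delta(v-v_0(u))^2.
\]
Also $n(u,v_0(u))-\nu(u)=2c(u-\hat u_0)^+=2c(z-b_0)^+$. This proves the bound on $\Delta'$. As $\Delta(0)=0$ and $z(x\wedge b)>0$, we get $0<\eta\le x$.

Let $x\le b$, so that $\eta=z(x)$. On $[x,b]$,
\[
\Big(\ln\frac{J(y,\pi)}{f(z(y))}\Big)'=\frac1u-\frac{z'}{F(z)}=\frac{\Delta'}u\ge\kappa\Delta'.
\]
At the barrier, $J(b,\pi)=F(z(b))\le f(z(b))$. Integration gives the last claim. If $x>b$, then $d=\Delta(b)$, and by \eqref{F}
\begin{equation}\label{above}
J(x,\pi)=x-b+F(z(b))\le F(\eta)\le f(\eta).
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{foot}]
Assume $p>0$, and note that $p<1/\kappa$. For $\Delta(y)\le y'\le y$ we have $u(y')\ge z(y')\ge y'-\Delta(y)$, because $\Delta$ is nondecreasing. Let $I=[\Delta(y)+p/2,\Delta(y)+p]$. By \eqref{u}, $n=1/u-(\ln u)'$, so
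\[
\int_In\le1+\ln\frac1{\kappa p}.
\]
Since $n\ge\delta v^2-\lambda^2/\delta$, it follows that $\int_Iv^2\le Cp^{-1/3}$. For $q\ge1$ we have $\bar r\le C\rho^2$, and \eqref{r3} gives
\[
\int_Ir^2\le\rho^2\int_Iv^2+2\bar r\le C\rho^2p^{-1/3}.
\]
By the Cauchy--Schwarz inequality, $\int_Ir\le C\rho p^{1/3}$. Replace $p$ by $2^{-j}p$ and sum over $j\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bulk}]
Let $\underline\alpha=\inf\alpha_m>0$ and $M=2\rho/\underline\alpha$. By \eqref{r3}, almost everywhere
\[
r\le\frac{\rho\,v_m(u)}2+\frac{\alpha_m(u)\,r^2}{2\rho}\le\rho\tilde v_m+\frac{\beta}{2\rho}\,\alpha_m(u)\,r'.
\]
Where $r>M$ we use instead
\[
r\le\frac{\underline\alpha\,r^2}{2\rho}\le\rho\tilde v_m+\frac\beta{2\rho}\,\underline\alpha\,r'.
\]
Together these give
\[
r\le\rho\tilde v_m+\frac\beta{2\rho}\Big[\alpha_m(u)\,(r\wedge M)'+\underline\alpha\,\big((r-M)^+\big)'\Big].
\]
Integrate over $[y,b]$, and integrate the first term in the bracket by parts. The boundary terms vanish at $b$ and are nonpositive at $y$. Since $\beta M/(2\rho)\le C$, Lemma A(a) gives
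\[
\int_y^br\le\rho\int_y^b\tilde v_m+C\int_y^b\big|(\alpha_m(u))'\big|\le\rho\int_y^b\tilde v_m+C\int_y^b\big|(u\wedge u_*)'\big|.
\]
On $[0,u_*]$ we have $U_m\ge\gamma$. Hence, where $u<u_*$,
\begin{align*}
u'&=U_m(u)-u\big(n(u,v)-n(u,v_m(u))\big)\\
&\ge\gamma-C|v-v_m(u)|-C(v-v_m(u))^2.
\end{align*}
With a larger $C$, the right side is at least $-C(v-v_m(u))^2$. The total variation of $u\wedge u_*$ is at most $u_*$ plus twice its negative variation. It is therefore at most $C+C\int_y^b(v-v_m(u))^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{master}]
Lemma \ref{foot} with $y=x\wedge b$ and $p=z(y)\le\eta$ gives
\[
\int_d^{x\wedge b}r\le C\rho\eta^{1/3}.
\]
If $x>b$ this suffices, because the logarithm in the statement is nonnegative by \eqref{above}.

Let $x\le b$, so that $u(x)=F(\eta)\le\hat u_m$. Put $X=\int_x^b(v-v_m(u))^2$. Integrating the inequality of Lemma A(c) along \eqref{u}, we get
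\[
m\int_x^b\tilde v_m+\gamma X\le\int_x^bn(u,v)+\int_{u(x)}^{u(b)}\varphi_m.
\]
The first integral on the right equals $\ln(h'(b)/h'(x))=\ln(F(\eta)/J(x,\pi))$. By Lemma A(b), $\int_0^{u(b)}\varphi_m\le\ln K(m)$ and $\int_0^{u(x)}\varphi_m\ge0$. Lemma \ref{bulk} therefore gives
\[
\int_x^br\le\frac\rho m\ln\frac{K(m)F(\eta)}{J(x,\pi)}+\Big(C-\frac{\gamma\rho}m\Big)X+C.
\]
Choose $q_m$ so large that the coefficient of $X$ is nonpositive for $q\ge q_m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tilt}]
Start the reserve at $b$. By the strong Markov property, the hitting times of the levels $b-y$, $0\le y\le b$, form a process with independent increments. The increment over an interval of levels $I$ has Laplace transform $\exp(-\int_Ir)$, so this process is continuous in probability. The marginal laws of such a process are infinitely divisible \cite[Theorem 9.1]{Sato}. Thus $\tau=\tau^\pi$ is infinitely divisible.

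Integrating \eqref{r3} gives $\int_0^br^2\le\rho^2\int_0^bv^2$. So $\Lambda(q)=O(\sqrt q)$ as $q\to\infty$ for the given policy, and the L\'evy--Khintchine formula has no drift term:
\[
\Lambda(q)=\int_0^\infty(1-e^{-qs})\,\Pi(ds).
\]
The measure $\Pi$ is infinite, because $\tau>0$ almost surely. Hence
\[
\mathcal I(q):=\Lambda(q)-q\Lambda'(q)=\int_0^\infty\big(1-(1+qs)e^{-qs}\big)\,\Pi(ds)
\]
increases continuously from $0$ to $\infty$. For $L>4$ choose $q$ with $\mathcal I(q)=L-2\omega\sqrt L$.

Let $d\mathbf Q=e^{\Lambda(q)-q\tau}d\PP$ and $Y=q(\tau-\Lambda'(q))$. Under $\mathbf Q$, the law of $\tau$ is infinitely divisible with L\'evy measure $e^{-qs}\Pi(ds)$, and $Y$ is centered. Let $\Sigma^2$ be its variance. Since $1-(1+s)e^{-s}\ge e^{-s}(s^2/2+s^3/6)$,
\[
\Sigma^2=\int(qs)^2e^{-qs}\,\Pi(ds)\le2L,\qquad \int(qs)^3e^{-qs}\,\Pi(ds)\le6L.
\]
We claim that $\mathbf Q[|Y|\le\omega\sqrt L]\ge p_\omega>0$ for large $L$, uniformly in the policy. If $\Sigma\le\omega\sqrt L/2$, this follows from Chebyshev's inequality. Otherwise, the characteristic exponent of $Y/\Sigma$ at $\zeta$ differs from $-\zeta^2/2$ by at most
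\[
|\zeta|^3L/\Sigma^3\le8|\zeta|^3\omega^{-3}L^{-1/2}.
\]
So $Y/\Sigma$ converges to the standard normal law along any such sequence of policies with $L\to\infty$. The event in question contains $\{|Y/\Sigma|\le\omega/\sqrt2\}$, which proves the claim.

Since $d\PP=e^{Y-\mathcal I(q)}d\mathbf Q$, for large $L$ we get
\[
\PP[|Y|\le\omega\sqrt L]\ge p_\omega\,e^{\omega\sqrt L}e^{-L}>e^{-L}.
\]
This event is therefore not contained in $\{\tau\le T\}$. Hence
\[
qT<q\Lambda'(q)+\omega\sqrt L=\Lambda(q)-L+3\omega\sqrt L.\qedhere
\]
\end{proof}

\section{Appendix}

The retention $\alpha_m$ arises from maximizing $\ln J'(0,\pi)+m\,\ell(\pi)$. Part (c) below is the verification inequality for that problem. It is strong enough to allow $\tilde v_m$ in place of $v$.

\begin{lemmaA}
Let $0\le m\le\kappa$.

(a) On $[0,1/\kappa)$ the function $\alpha_m$ is Lipschitz and bounded away from zero, and $U_m>0$. There is $u_*<1/\kappa$, independent of $m$, such that $\alpha_m=1$ and $U_m=(1-\kappa u)(1+\bar\kappa u)$ on $[u_*,1/\kappa)$.

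(b) The function $\varphi_m$ has the sign of $\hat u_m-u$ and is bounded on $[0,\hat u_m)$.

(c) There is $\gamma>0$ such that, for all $0\le u<1/\kappa$ and $v\ge1$,
\[
m\tilde v_m+\gamma(v-v_m(u))^2\le n(u,v)+\varphi_m(u)\big(1-u\,n(u,v)\big).
\]

(d) There is $m_*\in(0,\kappa)$ with $m_*\ell_{m_*}=2$.
\end{lemmaA}

\begin{proof}
Let $a^\circ$ be the fraction in \eqref{alpha}. It is the larger root of
\[
P(a)=(2\lambda+m)a^2-4Ha+2muH.
\]
Since $c=\kappa(\mu+\kappa/2)$, we have
\[
H-mu(\lambda+m/2)\ge\delta(1-\kappa u)>0,
\]
with equality in the first inequality when $m=\kappa$. Thus $a^\circ$ is well defined and smooth on $[0,1/\kappa)$, and
\begin{equation}\label{root}
mu<\frac{2H}{2\lambda+m}<a^\circ,\qquad P(mu)=-2mu\big(H-mu(\lambda+m/2)\big)\le0.
\end{equation}

(a) The root $a^\circ$ decreases in $m$. For $m=\kappa$,
\[
(\lambda+\kappa/2)(a^\circ-1)=\sqrt{\delta H(1-\kappa u)}-\frac c\kappa(1-\kappa u),
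\]
which is positive near $1/\kappa$. This gives $u_*$ and the Lipschitz property. The lower bound on $\alpha_m$ follows from \eqref{root}. If $\alpha_m=1$, then $U_m=(1-\kappa u)(1+\bar\kappa u)>0$. If $\alpha_m=a^\circ$, then by \eqref{root}
\[
(a^\circ)^2U_m=(a^\circ)^2+2\lambda ua^\circ-2uH\ge a^\circ(a^\circ-mu)>0.
\]

(b) We have $U_m\varphi_m=v_m^2\big((2\lambda+m)\alpha_m-2H\big)$. If $\alpha_m=1$, this equals $2c(\hat u_m-u)$. If $\alpha_m=a^\circ<1$, it is positive by \eqref{root}, and \eqref{root} also gives $2H<2\lambda+m$, that is, $u<\hat u_m$. For $m<\kappa$, boundedness follows from continuity. For $m=\kappa$, note also that $\varphi_\kappa=\bar\kappa/(1+\bar\kappa u)$ on $[u_*,1/\kappa)$.

(c) Put
\[
g=1-u\varphi_m=(1-muv_m)/U_m.
\]
This function is continuous, and it is positive by \eqref{root} and $mu<1$. On $[u_*,1/\kappa)$ it is at least $1/(1+\bar\kappa/\kappa)$. So $\inf g>0$. For fixed $u$ consider
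\[
Q(v)=n(u,v)+\varphi_m\big(1-u\,n(u,v)\big)-mv=g\,n(u,v)+\varphi_m-mv.
\]
This is a quadratic with leading coefficient $2gH$, and $Q(v_m)=0$. Moreover,
\[
U_mQ'(v_m)=(1-muv_m)(4Hv_m-2\lambda)-mU_m=-v_m^2P(\alpha_m).
\]
If $\alpha_m<1$, then $Q'(v_m)=0$. If $\alpha_m=1$, then $mu<1\le a^\circ$, so $P(1)\le0$ by \eqref{root} and convexity. In that case $Q'(v_m)\ge0$ and $v\ge v_m$. In both cases
\[
Q(v)\ge2gH(v-v_m)^2\qquad(v\ge1).
\]
The inequality $Q'(v_m)\ge0$ also says that $2gH\ge m/(2v_m)+\lambda g\alpha_m$. In view of \eqref{tilde}, (c) follows with $\gamma=\lambda\inf(g\alpha_m)$.

(d) By (a) and \eqref{alpha}, $\ell_m$ is finite and continuous on $[0,\kappa)$. As $m\uparrow\kappa$,
\[
\ell_m\ge\int_{u_*}^{\hat u_m}\frac{du}{(1-\kappa u)(1+\bar\kappa u)}\to\infty.
\]
The intermediate value theorem gives $m_*$.
\end{proof}

\end{document}
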